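# Optimal randomized subspace method for constrained optimization: the active constraints replace the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many directional derivatives of a smooth nonconvex objective are needed to satisfy the KKT conditions of a high-dimensional linearly constrained problem to accuracy $\varepsilon$ in every component. Let $T=L\Delta/\varepsilon^2$, where $L$ is the smoothness constant and $\Delta$ the initial gap, and let $r$ bound the rank of the active constraints. The answer is $\widetilde\Theta(r+T\sqrt{r+T})$. The dimension and the total number of constraints enter only through logarithms. The upper bound is attained by a feasible method that observes the gradient only on random subspaces, and it extends to nonlinear and nonsmooth constraints. The lower bound holds for every randomized algorithm, with exact function values and unrestricted queries. In particular, constraints cost nothing while $r\le T$, and they make the problem provably harder beyond that threshold.

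## 1 Introduction

Our subject is the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\mathcal C:=\{x\mid g_i(x)\le0,\ i=1,\dots,m\},\tag{1}
$$

where the constraints are known and $f$ is $L$-smooth and possibly nonconvex. The objective is available only through *queries*. A query $(x,u)$ returns $f(x)$ and $\nabla f(x)^\top u$, as one pass of forward-mode automatic differentiation does. A full gradient therefore costs $n$ queries, and its restriction to a $d$-dimensional subspace costs $d$. We are given $x_0\in\mathcal C$ with $f(x_0)-\inf_{\mathcal C}f\le\Delta$, and we put $T:=L\Delta/\varepsilon^2$.

Kozak et al. [2] analyzed descent in random subspaces without constraints. Nozawa, Poirion and Takeda [1] brought the approach to (1). They require independent active constraints and a subspace dimension $d$ larger than their number. For linear constraints they obtain an approximate Karush–Kuhn–Tucker (KKT) point in $O(\frac nd\varepsilon^{-2})$ iterations, and they leave nonsmooth constraints open. Zhang and Zardini [3] give a random-subspace SQP method with a similar rate. In these results $d$ cancels from the total cost, which remains of order $nT$. Two questions raised by [1] thus remain: how many queries can random subspaces save, and what is the unavoidable price of the active constraints?

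For the Euclidean norm of the residual, $\Omega(nT)$ is already a lower bound without constraints, both for randomized methods using function values [4] and for deterministic methods using our queries [5]. We measure the KKT residual in the maximum norm, as solvers such as IPOPT do [6]. This requirement is weaker, and it makes the role of the constraints visible.

Suppose that the constraints are linear and that the active ones have rank at most $r$ on the initial level set. We prove that for $n\ge T^4$ the optimal number of queries is $\widetilde\Theta(r+T\sqrt{r+T})$:

| Rank of the active constraints | Optimal number of queries, up to logarithms |
|---|---|
| $0\le r\le T$ | $T^{3/2}$ |
| $T\le r\le T^2$ | $T\sqrt r$ |
| $r\ge T^2$ | $r$ |

The last two rows hold in every dimension $n\ge r$. The upper bound (Theorem 4) needs no constraint qualification, no sparsity and no bound on $\nabla f$. Theorem 5 treats nonlinear and nonsmooth constraints. The lower bound (Theorem 9) is our main result. It also shows that for every $n\ge T$, sign constraints alone raise the complexity from $\widetilde O(n^{1/3}T)$ to $\widetilde\Theta(n+n^{1/2}T)$.

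The closest earlier upper bound is due to Shao, Sivrikaya and Albayrak [7]. For stochastic objectives with bounded gradients on a convex subset of an $\ell_1$-ball, they combine random sign directions with variance reduction and make a mirror gradient mapping small using $\widetilde O((\log n)^2\varepsilon^{-3})$ function values. So an upper bound with exponent $3$ is not new. To our knowledge, its optimality for an exact oracle is new, as is the dependence on $r$ in both directions. The $\Omega(\varepsilon^{-3})$ bound of [13] concerns noisy gradients and does not apply here.

Our algorithm estimates multipliers by least squares in a random subspace, as in [1]. It then tracks the gradient by the path-integrated differences of SPIDER [8], with the coordinatewise accuracy familiar from streaming sketches [9] and their use in interior-point methods [10]. As in SEGA [11], and unlike [1], the subspace restricts what is measured and not where the iterate moves.

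Our lower bound uses a chain in the spirit of Carmon et al. [12]. The idea of making each link of a chain pose its own estimation problem appears in [4, 14], and our estimation problem comes from adaptive sensing [15]. What is particular here is that the masking noise must be part of the objective itself. It must be renewed at every link at a small cost in objective value, and without creating a KKT point anywhere.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\lambda\|_0$ for the number of nonzero entries of $\lambda$, and $e_j$ for a coordinate vector. The letters $C,c$ denote positive absolute constants, and tildes hide powers of $\log(n(m+1)T)$. We assume $T\ge1$. Put

$$
\mathcal S=\{x\in\mathcal C\mid f(x)\le f(x_0)\},\qquad \mathcal A(x)=\{i\mid g_i(x)=0\},\qquad G(x)=(\nabla g_i(x))_{i=1}^m .
$$

$N_{\mathcal C}(x)$ is the limiting normal cone [17], which is the usual normal cone when $\mathcal C$ is convex. A *Gaussian matrix* has independent standard normal entries, and a *sign matrix* has independent uniform $\pm1$ entries. Algorithms are measurable, and only queries are counted.

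**Definition 1.** A point $x\in\mathcal C$ is an *$\varepsilon$-KKT point* if $\|\nabla f(x)+q\|_\infty\le\varepsilon$ for some $q\in N_{\mathcal C}(x)$.

For linear constraints, or under the Mangasarian–Fromovitz condition, this means that $q=G(x)\eta$ with $\eta\ge0$ and $\eta_ig_i(x)=0$ for all $i$.

**Remark 1.** Suppose that the constraints are linear and include two-sided bounds of width at most $w$ on every variable. The residual can then be absorbed into the multipliers of these bounds. An $\varepsilon$-KKT point therefore yields a $(0,0,w\varepsilon)$-KKT pair in the sense of [1]: exact stationarity, nonnegative multipliers, and $|\eta_ig_i(x)|\le w\varepsilon$.

### 2.2 Key lemmas

The first two lemmas serve the algorithm, and the third serves the lower bound.

**Lemma 1** (from [16, Theorem II.13]). *Let $E\subset\mathbb R^n$ be a subspace and $P\in\mathbb R^{d\times n}$ a Gaussian matrix with $d\ge16\dim E$. With probability at least $1-2e^{-d/32}$, all $w\in E$ satisfy*

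$$
\tfrac12\sqrt d\,\|w\|\le\|Pw\|\le\tfrac32\sqrt d\,\|w\|.\tag{2}
$$

**Lemma 2.** *For $k=0,1,\dots$, let $w_k\in\mathbb R^n$ and $d_k\ge1$ be determined by the past, and then draw a fresh $d_k\times n$ sign matrix $Q_k$. If $\sum_k\|w_k\|^2/d_k\le V$ always holds, then*

$$
\Pr\Big[\sup_l\Big\|\sum_{k\le l}\big(d_k^{-1}Q_k^\top Q_k-I\big)w_k\Big\|_\infty>\tau\Big]\le2ne^{-\tau^2/(2V)}.
$$

*Proof.* Fix a coordinate $j$. Its $k$-th increment is $X_k=d_k^{-1}\sum_{a\le d_k}\sum_{i\ne j}(Q_k)_{aj}(Q_k)_{ai}(w_k)_i$. The products $(Q_k)_{aj}(Q_k)_{ai}$ are independent signs. Hence, for every real $\alpha$, the process $\exp\big(\sum_{k\le l}(\alpha X_k-\alpha^2\|w_k\|^2/(2d_k))\big)$ is a supermartingale. Apply the maximal inequality with $\alpha=\pm\tau/V$ and sum over $j$. ∎

**Lemma 3.** *Let $\xi\sim\mathcal N(0,I_N)$ and $k<N$. Consider a deterministic procedure that makes $k$ adaptively chosen linear measurements of a vector.*

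*(a) Let the vector be $e_i+\sigma\xi$, with $i$ uniform on $\{1,\dots,N\}$ and independent of $\xi$. If the procedure outputs a set $I$ with $|I|\le\ell$, then $\Pr[i\in I]\le\ell/N+\frac12\sqrt{k/(\sigma^2N)}$.*

*(b) Let the vector be $\xi$. If the procedure outputs $y\in\mathbb R^N$, then $|\xi^\top y|\le2\sqrt{k+1}\,\|y\|$ with probability at least $1-e^{-(k+1)/2}$.*

*Proof.* By Gram–Schmidt we may assume that the measurement vectors $u_1,\dots,u_k$ are orthonormal. By induction, given the first $l-1$ answers, the component of $\xi$ orthogonal to $u_1,\dots,u_{l-1}$ is standard Gaussian in that complement. So the numbers $u_l^\top\xi$ are independent standard normal variables.

(a) We follow [15]. Let $\mathbb P_i$ be the law of the answers for index $i$, and $\mathbb P_0$ their law for the vector $\sigma\xi$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\mathbb E_0\sum_l(u_l)_i^2/(2\sigma^2)$. These divergences sum over $i$ to $k/(2\sigma^2)$. By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_i$ and $\mathbb P_0$ is at most $\frac12\sqrt{k/(\sigma^2N)}$. Finally, $N^{-1}\sum_i\mathbb P_0[i\in I]\le\ell/N$.

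(b) Treat $y$ as one more measurement vector. Then $|\xi^\top y|$ is at most $\|y\|$ times the norm of a standard Gaussian vector in $\mathbb R^{k+1}$. Gaussian concentration gives the claim. ∎

## 3 Algorithm for linear inequality constraints

### 3.1 Outline of the algorithm

Given a failure probability $\delta\in(0,1)$, set $C_0=2\cdot10^4$ and

$$
T_*=\min\{T,n^{2/3}\},\quad \nu=r+T_*,\quad \rho=5\varepsilon\sqrt{T_*},\quad \iota=\log\frac{8n(m+1)T}{\delta},\quad d=\lceil C_0\iota\nu\rceil .
$$

For $x\in\mathcal C$, let $x^+$ be any minimizer of $\nabla f(x)^\top(y-x)+L\|y-x\|^2$ over $y\in\mathcal C$.

> **Algorithm 1: Randomized subspace gradient tracking.** Start from $x=x_0$.
>
> 1. Draw a $d\times n$ Gaussian matrix $P$ and query $P\nabla f(x)$. Let $\lambda$ minimize $\|P(\nabla f(x)+G(x)\lambda)\|$ subject to $\|\lambda\|_0\le r$.
> 2. If the minimum exceeds $\frac32\sqrt d\,\rho$, take a *full step*: query all of $\nabla f(x)$, set $x\leftarrow x^+$, and go to 1.
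> 3. Begin an *epoch*. Draw a $d\times n$ sign matrix $Q$, set $\Lambda=0$, and set
> $$v=-G(x)\lambda+d^{-1}Q^\top Q\,(\nabla f(x)+G(x)\lambda).$$
> 4. Let $x'$ minimize $v^\top(y-x)+\frac\varepsilon4\|y-x\|_1+L\|y-x\|^2$ over $y\in\mathcal C$, and put $\ell=L\|x'-x\|$. If $\ell\le\varepsilon/6$, return $x'$.
> 5. Set $\Lambda\leftarrow\Lambda+\ell$. If $\Lambda>\varepsilon\sqrt\nu$, end the epoch, set $x\leftarrow x'$, and go to 1.
> 6. Draw a sign matrix $Q$ with $d_\ell=\lceil C_0\iota\sqrt\nu\,\ell/\varepsilon\rceil$ rows. Set $v\leftarrow v+d_\ell^{-1}Q^\top Q(\nabla f(x')-\nabla f(x))$ and $x\leftarrow x'$, and go to 4.

Steps 1 and 3 cost $d$ queries each, and Step 6 costs $2d_\ell$. All iterates and all query points are feasible.

Step 1 removes the part of the gradient that is explained by the constraints, which may be arbitrarily large. When $r=m$ it is the sketched least-squares problem of [1]. When $r<m$ it involves a choice of support, which needs no further queries but may be computationally expensive. Step 4 is a convex quadratic program, whose $\ell_1$ term absorbs the error in $v$.

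### 3.2 Decrease in objective value

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_0)-\inf_{\mathcal C}f\le\Delta$.

**Assumption 2.** For every $x\in\mathcal S$, the vectors $\nabla g_i(x)$, $i\in\mathcal A(x)$, span a space of dimension at most $r$. Here $0\le r\le\min\{m,n\}$.

Assumption 2 always holds with $r=\min\{m,n\}$. Define $\operatorname{dist}_r(x)=\min_{\|\lambda\|_0\le r}\|\nabla f(x)+G(x)\lambda\|$.

**Proposition 1.** *Let the constraints be linear and let Assumptions 1 and 2 hold. For $x\in\mathcal S$,*

$$
f(x^+)\le f(x)-\frac{\operatorname{dist}_r(x)^2}{18L}.
$$

*Proof.* The minimum that defines $x^+$ is nonpositive, so smoothness gives

$$
f(x^+)\le f(x)-\tfrac L2\|x^+-x\|^2.\tag{3}
$$

Thus $x^+\in\mathcal S$. By optimality, $q=-\nabla f(x)-2L(x^+-x)$ lies in $N_{\mathcal C}(x^+)$. By Carathéodory's theorem and Assumption 2, $q=G(x^+)\lambda$ with $\lambda\ge0$ and $\|\lambda\|_0\le r$. Since $G$ is constant, we obtain

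$$
\operatorname{dist}_r(x)\le3L\|x^+-x\|,\tag{4}
$$

in fact with $2$ in place of $3$. Combine (3) and (4). ∎

**Proposition 2.** *Let $\mathcal C$ be any closed set and let Assumption 1 hold. Suppose that $\|v-\nabla f(x)\|_\infty\le\varepsilon/4$ in Step 4. Then $f(x')\le f(x)-\ell^2/(2L)$. If moreover $\ell\le\varepsilon/6$, then $x'$ is an $\varepsilon$-KKT point.*

*Proof.* Put $s=x'-x$. The minimum in Step 4 is nonpositive, so

$$
f(x')-f(x)\le v^\top s+\tfrac\varepsilon4\|s\|_1+\tfrac L2\|s\|^2\le-\tfrac L2\|s\|^2 .
$$

Fermat's rule and the sum rule [17, Theorem 10.1 and Corollary 10.9] give $q\in N_{\mathcal C}(x')$ with $\|v+2Ls+q\|_\infty\le\varepsilon/4$. Also $\|\nabla f(x')-v\|_\infty\le\ell+\varepsilon/4$. Hence $\|\nabla f(x')+q\|_\infty\le3\ell+\varepsilon/2$. ∎

### 3.3 Accuracy of the gradient estimate

Call a pass through Step 1 *faithful* if (2) holds for all $w=\nabla f(x)+G(x)\lambda$ with $\|\lambda\|_0\le r$. Call an epoch *accurate* if $\|v-\nabla f(x)\|_\infty\le\varepsilon/4$ at each of its executions of Step 4.

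**Proposition 3.** *Given the past, a pass is unfaithful with probability at most $e^{-2\iota}$. After a faithful pass, a full step is taken only if $\operatorname{dist}_r(x)>\rho$. If an epoch begins instead, it is inaccurate with conditional probability at most $2ne^{-2\iota}$.*

*Proof.* The vectors $w$ lie in at most $(m+1)^r\le e^{r\iota}$ subspaces of dimension at most $r+1$. Since $d\ge C_0\iota(r+1)$, Lemma 1 gives the first claim. The upper inequality in (2) gives the second.

If an epoch begins, the lower inequality in (2) shows that $w_0=\nabla f(x)+G(x)\lambda$ has norm at most $3\rho$. Throughout the epoch, $v-\nabla f(x)$ is a partial sum as in Lemma 2. Its later vectors $w_k$ are the gradient differences of Step 6, each of norm at most the corresponding $\ell$. These values of $\ell$ sum to at most $\varepsilon\sqrt\nu$. Therefore

$$
\sum_k\frac{\|w_k\|^2}{d_k}\le\frac{9\rho^2}{d}+\frac{\varepsilon\sum\ell}{C_0\iota\sqrt\nu}\le\frac{226\,\varepsilon^2}{C_0\iota}.
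$$

Apply Lemma 2 with $\tau=\varepsilon/4$. ∎

### 3.4 Global convergence

**Theorem 4.** *Let the constraints be linear and let Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 1 never increases $f$ and returns an $\varepsilon$-KKT point after*

$$
O\Big(\Big(r+T\sqrt{r+\min\{T,n^{2/3}\}}\Big)\log\frac{8n(m+1)T}{\delta}\Big)
$$

*queries.*

*Proof.* Consider the run up to the first unfaithful pass or inaccurate estimate. By Propositions 1 and 2, $f$ does not increase during this time, so all iterates lie in $\mathcal S$.

Each nonterminal execution of Step 4 has $\ell>\varepsilon/6$, and together they satisfy $\sum\ell^2\le2L\Delta=2T\varepsilon^2$. So there are at most $72T$ of them, and $\sum\ell\le12T\varepsilon$. By Step 5, at most $1+12T/\sqrt\nu\le13T$ epochs begin.

Each full step decreases $f$ by more than $\rho^2/(18L)>\Delta T_*/T$. So there are fewer than $T/T_*$ full steps, and none if $T_*=T$. In total there are at most $14T$ passes.

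A first failure must therefore occur within the first $14T$ passes or the first $13T$ epochs. By Proposition 3, its probability is at most $40nTe^{-2\iota}\le\delta$. If there is no failure, the algorithm stops, and its output is an $\varepsilon$-KKT point by Proposition 2.

It remains to count queries. Starting the epochs costs at most $2d(1+12T/\sqrt\nu)=O(\iota(\nu+T\sqrt\nu))$. Step 6 costs $2\sum d_\ell\le144T+24C_0\iota T\sqrt\nu$. Full steps occur only if $T_*=n^{2/3}$. In that case they and their passes cost at most $(n+d)T/n^{2/3}=O(\iota n^{1/3}T)=O(\iota T\sqrt\nu)$. Finally, $\nu\le r+T\sqrt\nu$. ∎

**Remark 2.** Randomization cannot be dispensed with, even for $m=0$. Give the answers $(0,0)$ to a deterministic algorithm that starts at $0$ and makes $K\le(n-2)/4$ queries. The vectors orthogonal to its query points, its directions and its output form a space of dimension at least $n/2$. The projector onto this space has a diagonal entry at least $1/2$, so the space contains a unit vector $h$ with $\|h\|_\infty\ge1/\sqrt2$. For $T\ge4$, the function $f(x)=(4\varepsilon^2/L)\sin(Lh^\top x/(2\varepsilon))$ satisfies Assumption 1 and agrees with all the answers. At the output, $\|\nabla f\|_\infty\ge\sqrt2\,\varepsilon$.

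## 4 Algorithm for nonlinear and nonsmooth constraints

Linearity was used only to prove (4). For smooth constraints, a uniform Mangasarian–Fromovitz condition takes its place.

**Assumption 3.** Each $g_i$ is $L_g$-smooth. There are $U_f,\sigma_0>0$ such that every $x\in\mathcal S$ satisfies $\|\nabla f(x)\|\le U_f$, and $\|G(x)\lambda\|\ge\sigma_0\|\lambda\|_1$ for all $\lambda\ge0$ supported on $\mathcal A(x)$. The constant $L$ is chosen so that $L\ge L_gU_f/\sigma_0$.

**Theorem 5.** *Let Assumption 1 hold.*

*(i) Under Assumptions 2 and 3, the conclusion of Theorem 4 holds for nonlinear constraints.*

*(ii) Let $\mathcal C$ be any closed set, and let $\|\nabla f\|\le U_f$ on $\mathcal S$, where $\varepsilon\le U_f\le\infty$. Put $\nu=\min\{n,U_f^2/\varepsilon^2\}$. With probability at least $1-\delta$, an $\varepsilon$-KKT point can be found with $O((\nu+T\sqrt\nu)\log(8nT/\delta))$ queries at feasible points.*

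*Proof.* (i) Let $q$ be as in the proof of Proposition 1. The point $x^+$ is a projection of $x-\nabla f(x)/(2L)$ onto $\mathcal C$, and $x\in\mathcal C$. Hence $\|q\|\le\|\nabla f(x)\|\le U_f$. By [17, Theorem 6.14] and Carathéodory's theorem, $q=G(x^+)\lambda$ for some $\lambda\ge0$ supported on at most $r$ active indices. Assumption 3 gives $\|\lambda\|_1\le U_f/\sigma_0$, so

$$
\|\nabla f(x)+G(x)\lambda\|\le(2L+L_g\|\lambda\|_1)\|x^+-x\|\le3L\|x^+-x\| .
$$

This is (4), and the rest of Section 3 applies unchanged.

(ii) Use the stated $\nu$, and define $\iota$ with $m=0$. Replace Steps 1–3 by setting $\Lambda=0$ and choosing $v=\nabla f(x)$ if $\nu=n$, and $v=d^{-1}Q^\top Q\nabla f(x)$ otherwise. For $x\in\mathcal S$, the initial term of the variance sum in Proposition 3 is then at most $\varepsilon^2/(C_0\iota)$. The proof of Theorem 4 applies, with no full steps. ∎

**Remark 3.** Part (ii) covers the $\ell_1$ and fused-lasso constraints tested in [1]. For $\mathcal C=\{\|x\|_1\le s\}$, the output satisfies $\max_{y\in\mathcal C}\nabla f(x)^\top(x-y)\le2s\varepsilon$. For nonconvex $\mathcal C$, Theorem 5 bounds queries only, since the subproblems may be hard to solve.

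## 5 Lower bound for all randomized algorithms

Let $\mathcal Q(n,m,r,T)$ be the least number of queries with which some randomized algorithm finds an $\varepsilon$-KKT point, with probability at least $2/3$, for every problem that has at most $m$ linear constraints and satisfies Assumptions 1 and 2. The algorithm knows the constraints and all parameters. It may query infeasible points and may output a point it has not queried.

### 5.1 Outline of the hard instances

Take $L=\varepsilon=1$ for a moment. One large entry of the gradient can be hidden for about $\gamma^2$ queries by adding a random vector of length $\gamma$ whose entries are all small. Smoothness allows this noise to be replaced during a move of length $\gamma$, and such a move need only decrease $f$ by $\gamma$. There is thus room for $T/\gamma$ stages and $\gamma T$ queries. Without constraints we can afford $\gamma\approx\sqrt T$. With $r$ active bounds, the multipliers can carry noise of length $\gamma\approx\sqrt r$.

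**Parameters.** Take positive integers $\gamma,b,M$, and put

$$
k=\lfloor\gamma^2/1000\rfloor,\qquad K=\lfloor kM/2\rfloor-1 .
$$

We build instances of two types.

- Type C has $a=1/4$, $J=0$, and the constraints $y\ge0$.
- Type U has $a=0$, $J=K+1$, and no constraints.

In both types, set $R^2=400b(J+1)$, $N=9\gamma^2R^2(J+1)$ and $\sigma=\gamma/\sqrt N$. The variable is $x=(y,z_1,\dots,z_M,\bar z_1,\dots,\bar z_J)$, with $y\in\mathbb R^N$ and $z_t,\bar z_j\in\mathbb R^b$. The starting point is $0$.

**Assumption 4.** We have $\gamma\ge100b$ and $b\ge100\log(10MN)$. For type U, also $\gamma\le bM$.

**Random data.** Independently, draw uniform indices $i_t\in\{1,\dots,N\}$, vectors $\xi_t\sim\mathcal N(0,I_N)$, and uniform *keys* $\kappa_t,\bar\kappa_j\in\{\pm1\}^b$. Put $h_t=e_{i_t}+\sigma\xi_t$. With $\tanh$ applied entrywise, define the *scores*

$$
s_t=b^{-1}\kappa_t^\top\tanh z_t,\qquad \bar s_j=b^{-1}\bar\kappa_j^\top\tanh\bar z_j ,
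$$

and put $\bar s_0=1$. Let $\mathcal E$ be the event that $\|\sigma\xi_t\|_\infty\le1/100$ and $\|\xi_t\|\le2\sqrt N$ for all $t$.

**Objective.** Let $\phi(\tau)=10\tau^3-15\tau^4+6\tau^5$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. This function is $C^2$, with $0\le\phi'\le2$ everywhere and $\phi'\ge1$ on $[1/3,2/3]$. Define

$$
\begin{aligned}
&\theta(s)=\tfrac\pi2\phi(4s-2),&&p(s)=\sin^2\theta(s),&&\Phi(s)=\phi\big(\tfrac{4s-1}3\big),\\
&\psi(\tau)=\phi(\tau-1),&&H(\tau)=\gamma\tanh(\tau/\gamma),&&\omega(\tau)=\tfrac12\max\{|\tau|-2,0\}^2,\\
&\zeta(y)=\phi(\|y\|^2/R^2-1),\quad&&\chi(y)=1-\phi(\|y\|^2/R^2-2).
\end{aligned}
$$

Thus $p$ increases from $0$ to $1$ on $[1/2,3/4]$ and is constant on each side. We have $\Phi'\ge1$ on that interval, and $\Phi=0$ for $s\le1/4$. Let $W(x)$ be the sum of $\omega$ over all coordinates of $x$, and put

$$
\Theta_t=(1-p(s_t))\prod_{t'<t}p(s_{t'}),\qquad B_t=-H(h_t^\top y)-b\,\psi(y_{i_t})\chi(y)(1+s_t),
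$$

$$
D=2bJ-b\sum_{j=1}^Jp(\bar s_{j-1})(1+\bar s_j).
$$

Note that $\Theta_t\ge0$, $\sum_t\Theta_t\le1$ and $0\le D\le2bJ$. The objective is

$$
F(x)=W(x)+a\mathbf 1^\top y+\sum_{t=1}^M\big(\Theta_tB_t-102\,b\,\Phi(s_t)\big)+\zeta(y)D.\tag{5}
$$

The weights $\Theta_t$ select the first stage whose score is low. The term $B_t$ pulls the hidden coordinate $y_{i_t}$ upward, and only then pulls the score $s_t$ upward. The term with $\Phi$ carries that score across the interval where the noise is exchanged. In type U, the second chain $D$ removes the stationary points that would otherwise be easy to find at large $\|y\|$. Since $D\ge0$, it adds nothing to the objective gap.

### 5.2 Smoothness and objective gap

**Proposition 6.** *Under Assumption 4 and on $\mathcal E$, the function $F$ is $C_1\gamma$-smooth on the whole space, for an absolute constant $C_1\ge1$. Moreover $F(0)=0$, and $F\ge-105\,bM$ on the feasible set.*

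*Proof.* The function $W$ is $1$-smooth, and the remaining terms are $C^2$. We differentiate them along a line with unit direction $u$ and denote derivatives by dots. If $u_t$ is the block of $u$ belonging to $z_t$, then

$$
|\dot s_t|\le\|u_t\|/\sqrt b,\qquad |\ddot s_t|\le\|u_t\|^2/b .
$$

The same holds for $\bar s_j$. It follows that $b\sum_t\Phi(s_t)$ and $D$ have second derivatives bounded by $C$, and that $|\dot D|\le C\sqrt{bJ}$. Since $|\dot\zeta|\le C/R$, $|\ddot\zeta|\le C/R^2$ and $R^2\ge bJ$, the second derivative of $\zeta D$ is also bounded by $C$.

Next we bound the weights independently of $M$. Write $\theta_t=\theta(s_t)$, so that $\sum_t\dot\theta_t^2\le C$ and $\sum_t|\ddot\theta_t|\le C$. Consider the unit vector

$$
V=\bigotimes_{t=1}^M(\cos\theta_t,\sin\theta_t).
$$

Let $V_t$ and $V_{tt'}$ be obtained by rotating the indicated factors through a right angle. The vectors $V$, $V_t$ and $V_{tt'}$ $(t<t')$ are orthonormal, and

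$$
\dot V=\sum_t\dot\theta_tV_t,\qquad \ddot V=\sum_t\ddot\theta_tV_t-\Big(\sum_t\dot\theta_t^2\Big)V+2\sum_{t<t'}\dot\theta_t\dot\theta_{t'}V_{tt'} .
$$

Hence $\|\dot V\|,\|\ddot V\|\le C$. Now $\Theta_t$ is the sum of the squares of those entries of $V$ whose first cosine factor is in position $t$. These sets of entries are disjoint, so

$$
\sum_t|\dot\Theta_t|\le2\|\dot V\|\le C,\qquad\sum_t|\ddot\Theta_t|\le2\|\dot V\|^2+2\|\ddot V\|\le C .
$$

On $\mathcal E$ we have $\|h_t\|\le3\gamma$. Together with $|H|\le\gamma$, $|H'|\le1$, $|H''|\le1/\gamma$ and $b\le\gamma$, this gives $|B_t|,|\dot B_t|,|\ddot B_t|\le C\gamma$. The product rule now proves the smoothness claim.

The equality $F(0)=0$ is immediate. In type U, $F\ge-\gamma-2b-102bM$. In type C, for $y\ge0$ we have

$$
H(h_t^\top y)\le\|y\|_\infty+\|y\|_1/100\le W(x)+3+a\mathbf 1^\top y,
$$

so $F\ge-3-2b-102bM$. Both bounds are at least $-105bM$. ∎

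### 5.3 Location of KKT points

**Proposition 7.** *Let Assumption 4 and $\mathcal E$ hold, and let $x$ satisfy $s_M\le1/4$. For type U, assume also that*

$$
\bar s_J\le1/4\qquad\text{and}\qquad|\sigma\xi_t^\top y|\le\|y\|/R\quad\text{for all }t.\tag{6}
$$

*Then $x$ is not a $\frac1{200}$-KKT point of $F$.*

*Proof.* Suppose that it is. Then every partial derivative of $F$ is at least $-1/200$. It is also at most $1/200$, unless its variable is at an active bound.

*Step 1: a strongly pulled score is high.* A block $z$ enters $F-W$ only through its score $s$. Call $-\partial(F-W)/\partial s$ the *force* on $s$. We claim:

$$
\text{if the force on } s \text{ is at least } b, \text{ then } s>3/4.\tag{7}
$$

Indeed, let $\kappa$ be the key of the block. For each entry $z_j$ of the block, $\kappa_j\,\partial F/\partial z_j\le\omega'(\kappa_jz_j)-\tanh'z_j$. If $-3\le\kappa_jz_j\le2$, the right side is at most $-\tanh'3<-1/200$. If $\kappa_jz_j<-3$, it is less than $-1$. So $\kappa_jz_j>2$ for every $j$, and $s>\tanh2>3/4$.

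*Step 2: the noise terms are small at $x$.* Differentiating (5) gives

$$
\frac{\partial F}{\partial y_j}=\omega'(y_j)+a+\mu y_j-\beta_j-\sum_t\Theta_tH'(h_t^\top y)\,\sigma(\xi_t)_j ,\tag{8}
$$

where

$$
\beta_j=\sum_{t:\,i_t=j}\Theta_t\big(H'(h_t^\top y)+b\,\psi'(y_j)\chi(y)(1+s_t)\big).
$$

The scalar $\mu$ collects the derivatives of $\chi$ and $\zeta$, and it satisfies $0\le\mu\le8b(J+1)/R^2=1/50$. The last sum in (8) is at most $1/100$ in absolute value. Also $\beta_j\ge0$, $\sum_j\beta_j\le5b$, and $\beta_j\le1$ when $y_j\ge2$. If $y_j>4$, then (8) exceeds $0.9$. If $y_j<-4$, it is less than $-1$. Hence $\|y\|_\infty\le4$.

In type C, (8) shows that $y_j>0$ forces $\beta_j>1/5$. So $y$ has at most $25b$ nonzero entries. This gives $\|y\|^2\le400b=R^2$ and $|\sigma\xi_t^\top y|\le\|y\|_1/100\le b$.

In type U, suppose that $\|y\|^2\ge2R^2$, so that $\zeta(y)=1$. By (6) there is a first $j$ with $\bar s_j<3/4$. Since $p$ is nondecreasing, the force on $\bar s_j$ is at least $b\,p(\bar s_{j-1})=b$. This contradicts (7). Hence $\|y\|^2<2R^2$, and (6) gives $|\sigma\xi_t^\top y|\le2\le b$.

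In both types we conclude that, for all $t$,

$$
\chi(y)=1,\qquad|h_t^\top y|\le2b,\qquad H'(h_t^\top y)\ge0.9,\qquad|B_t|\le4b .
$$

*Step 3: no stage is in transition.* The force on $s_t$ equals

$$
102\,b\,\Phi'(s_t)+b\,\Theta_t\psi(y_{i_t})-\sum_{t'}\frac{\partial\Theta_{t'}}{\partial s_t}B_{t'} .\tag{9}
$$

The definition of the weights gives $\sum_{t'}|\partial\Theta_{t'}/\partial s_t|\le2p'(s_t)\le8\pi$. So the last sum in (9) is at most $32\pi b<101b$ in absolute value. If $s_t\in[1/2,3/4]$, the force is therefore at least $b$, which contradicts (7). Thus no $s_t$ lies in $[1/2,3/4]$.

*Step 4: the first unfinished stage.* Since $s_M\le1/4$, there is a first $t$ with $s_t<1/2$. By Step 3, $\Theta_t=1$. Hence $\beta_{i_t}\ge0.9$. If $y_{i_t}\le2$, then (8) with $j=i_t$ is at most $\frac14+\frac1{25}-0.9+\frac1{100}<-\frac12$, which is impossible. So $\psi(y_{i_t})=1$. As $p'(s_t)=0$, the force (9) is at least $b$. This contradicts (7). ∎

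### 5.4 Progress of an arbitrary algorithm

**Proposition 8.** *Let Assumption 4 hold, and run a deterministic algorithm with $K$ queries on $F$. With probability at least $7/8$, the event $\mathcal E$ holds and the output is not a $\frac1{200}$-KKT point.*

*Proof.* Regard the output as the point of a $(K+1)$-th query. Put $I(y)=\{j\mid y_j>1\}$ if $\|y\|^2\le3R^2$, and $I(y)=\emptyset$ otherwise. Then $|I(y)|\le3R^2$. If $i_t\notin I(y)$, the function $\psi(y_{i_t})\chi(y)$ and its gradient vanish at $y$.

*A simulated oracle.* The simulation keeps a stage counter $t$, initially $1$. On receiving the $l$-th query $(x,u)$, it ends stage $t$ and increases $t$ for as long as $t\le M$ and $i_t\in I(y)$. If $t>M$, it aborts. Otherwise it answers the query *in stage $t$*, using the function

$$
F_{t,l}=W+a\mathbf 1^\top y+\sum_{t'<t}\big(\Theta_{t'}B_{t'}-102b\,\Phi(s_{t'})\big)-H(h_t^\top y)\prod_{t'<t}p(s_{t'})+\zeta(y)D_l .
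$$

Here $D_l$ is $D$ with its sum restricted to $j\le l$.

*Keys are not guessed.* Fix $t$ and consider the variant of the simulation in which stage $t$ never ends. Its queries do not depend on $\kappa_t$. They coincide with the simulated queries up to and including the one that ends stage $t$. Similarly, the first $j$ simulated queries do not depend on $\bar\kappa_j$. For a point independent of a key, Hoeffding's inequality bounds the probability of a score above $1/4$ by $e^{-b/32}$. Hence, except with probability $(K+1)(M+J)e^{-b/32}$:

$$
\text{if query } l \text{ is answered in stage } t,\text{ then } s_{t'}\le\tfrac14 \text{ for } t'\ge t \text{ and } \bar s_j\le\tfrac14 \text{ for } j\ge l.\tag{10}
$$

*Most stages are long.* Call a stage *short* if it ends having answered fewer than $k$ queries. Fix $t$, and condition on all keys and on $(i_{t'},\xi_{t'})_{t'<t}$. This determines whether stage $t$ is reached, and the first query handed to it. An answer in stage $t$ is determined by two linear measurements of $h_t$, namely along $y$ and along the $y$-block of $u$.

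Let $I$ be the union of the sets $I(y)$ over the first $k$ queries handed to stage $t$, in the variant where this stage never ends. If stage $t$ is short, then $i_t\in I$. Since $\sigma^2N=\gamma^2$, Lemma 3(a) bounds the probability of this by

$$
\frac{3R^2k}{N}+\frac12\sqrt{\frac{2k}{\gamma^2}}<\frac1{32}.
$$

By Markov's inequality, fewer than $M/2$ stages are short with probability at least $15/16$. In that case an abort would require more than $kM/2\ge K+1$ answered queries, so there is no abort.

*The simulation is exact.* Suppose that there is no abort and that (10) holds. Consider query $l$, answered in stage $t$. Near its point, $p(s_t)=0$ and $p(\bar s_j)=0$ for $j\ge l$. At the point, $\psi(y_{i_t})\chi(y)$ and all $\Phi(s_{t'})$ with $t'\ge t$ vanish together with their gradients. So $F$ and $F_{t,l}$ have the same value and gradient there. By induction, the simulated run is the true run. In particular, the output has $s_M\le1/4$, and in type U also $\bar s_J\le1/4$.

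*The noise is not learned (type U).* Fix $t$ and condition on all random data except $\xi_t$. Each true answer is determined by two linear measurements of $\xi_t$. By Lemma 3(b), except with probability $e^{-K}$, the output satisfies

$$
|\sigma\xi_t^\top y|\le2\sigma\sqrt{2K+1}\,\|y\|\le3\sigma\sqrt J\,\|y\|\le\|y\|/R .
$$

*Total probability.* Since $\sigma^2\le1/(3600b)$ and $N\ge b$, Gaussian tail bounds give $\Pr[\mathcal E^c]\le3MNe^{-b/32}$. Also $b\le K<MN$ and $M+J\le2MN$. The exceptional events above therefore have total probability at most

$$
\tfrac1{16}+6(MN)^2e^{-b/32}\le\tfrac18 ,
$$

by Assumption 4. Outside them, Proposition 7 applies to the output. ∎

### 5.5 Optimal complexity

**Theorem 9.** *There are absolute constants $c,T_0>0$ such that the following holds for $T\ge T_0$ and $0\le r\le\min\{m,n\}$.*

*(i) If $n\ge T^4$, then $\mathcal Q(n,m,r,T)\ge c\,T^{3/2}/\log T$. Unconstrained problems suffice.*

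*(ii) If $n\ge T$ and $r\ge\sqrt T$, then $\mathcal Q(n,m,r,T)\ge c\,(r+T\sqrt r)/\log^2(r+T)$. Sign constraints on at most $r$ variables suffice.*

*Consequently, if $n\ge T^4$ or $r\ge T$, then*

$$
\mathcal Q(n,m,r,T)=\widetilde\Theta\big(r+T\sqrt{r+T}\big).
$$

*Proof.* Put $\beta=200C_1\gamma\varepsilon/L$ and $f(x)=200\varepsilon\beta\,F(x/\beta)$. A point $x$ is an $\varepsilon$-KKT point of $f$ exactly when $x/\beta$ is a $\frac1{200}$-KKT point of $F$. By Proposition 6, on $\mathcal E$ the function $f$ satisfies Assumption 1 provided that

$$
C_2\,\gamma bM\le T,\qquad C_2:=105\cdot200^2\,C_1 .\tag{11}
$$

We pad the instance to dimension $n$ with coordinates that enter only through $W$.

Average Proposition 8 over the seed of a randomized algorithm with $K$ queries. This gives an instance in $\mathcal E$ on which the algorithm fails with probability at least $7/8$. Therefore

$$
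\mathcal Q(n,m,r,T)>K\ge c\gamma^2M\tag{12}
$$

whenever Assumption 4 and (11) hold, $N+b(M+J)\le n$, and, for type C, $N\le r$. We take $b=\lceil1000\log T\rceil$ and $T_0$ sufficiently large.

(i) Use type U with $\gamma=\lfloor\sqrt{T/(2C_2)}\rfloor$ and $M=\lceil\gamma/b\rceil$. Then $\gamma\ge100b$ and $\gamma\le bM\le2\gamma$, so (11) holds. Moreover $J\le\gamma^3/(1000b)$, so

$$
N=3600\,b\gamma^2(J+1)^2\le\gamma^8 .
$$

The dimension is at most $2\gamma^8\le T^4$. Also $10MN\le T^{10}$, which completes Assumption 4. Now (12) gives the bound $c\gamma^3/b$.

(ii) First let $r\le T^2$. Use type C with

$$
\gamma=\Big\lfloor\frac{\sqrt r}{C_2b}\Big\rfloor,\qquad M=\Big\lfloor\frac{T}{C_2\gamma b}\Big\rfloor\ge1 .
$$

Then (11) holds, and $\gamma\ge100b$ because $r\ge\sqrt T$. Further, $N=3600b\gamma^2\le r/2$, $bM\le T/2\le n/2$ and $10MN\le T^{10}$. So (12) applies and gives a bound of order $\gamma T/b$, that is, of order $T\sqrt r/\log^2T$. In this range $r\le T\sqrt r$.

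Now let $r>T^2$, so that $T\sqrt r<r$. One stage suffices. On $\{y\in\mathbb R^r\mid y\ge0\}$, take

$$
F(y)=W(y)+\tfrac14\mathbf 1^\top y-(e_i+\sigma\xi)^\top y,\qquad\sigma=\frac1{200\sqrt{\log r}},
$$

with $i$ uniform and $\xi$ standard Gaussian. With probability at least $1-2/r$ we have $\|\sigma\xi\|_\infty\le1/100$. In that case $F$ is $1$-smooth with gap at most $3$, and every $\frac1{200}$-KKT point has support exactly $\{i\}$. After rescaling with $\beta=200\varepsilon/L$, the instance satisfies Assumption 1. Each query amounts to two linear measurements of $e_i+\sigma\xi$. By Lemma 3(a), an algorithm with at most $\sigma^2r/8$ queries identifies $i$ with probability at most $1/r+1/4<\frac23(1-2/r)$. Hence $\mathcal Q\ge cr/\log r$.

For the final statement, the upper bound is Theorem 4 with $\delta=1/3$, stopping the algorithm when its budget is exhausted. The lower bound is (i) when $r<T$, and (ii) when $r\ge T$, in which case $n\ge r\ge T$. ∎

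**Remark 4.** Theorems 4 and 9(ii) also match when $n\ge T$ and $r\ge n^{2/3}$, where the complexity is $\widetilde\Theta(r+T\sqrt r)$. Taking $r=m=n$ gives $\widetilde\Theta(n+\sqrt n\,T)$, against $\widetilde O(n^{1/3}T)$ for $m=0$. The hard instances have compact level sets and linearly independent active constraints, as assumed in [1]. The added cost is therefore not caused by degeneracy.

## 6 Conclusion

In high dimension, a componentwise $\varepsilon$-KKT point of a linearly constrained problem costs $\widetilde\Theta(r+T\sqrt{r+T})$ directional derivatives, and a feasible randomized subspace method attains this cost. Even with an exact oracle and no constraints, the optimal dimension-free rate is $\varepsilon^{-3}$. Active constraints are free up to rank $T$, and beyond that their price grows as $T\sqrt r$ until the term $r$ takes over.

Besides the logarithmic factors, two ranges remain open: $n<T$, and $T\le n<T^4$ with $r<\min\{T,n^{2/3}\}$. It would also be useful to determine the complexity when the constraints, like the objective, can only be queried.
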